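# Testing an Unnormalized Stationary Distribution from a Single Trajectory without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain sampler is correct only if it leaves its target distribution invariant. This is difficult to check from its output, because the transition kernel is unknown, the chain may not have mixed, and the target is known only up to normalization. We determine how long a single trajectory must be for this task. On $n$ states, and for every positive target, $\Theta(n/\varepsilon)$ transitions are necessary and sufficient to distinguish the kernels that preserve the target from those at spectral Hellinger distance $\varepsilon$ from all of them. We assume no reversibility, irreducibility, or bound on mixing or hitting times. The test evaluates the unnormalized target only at visited states. Its analysis rests on a non-asymptotic Wilks-type bound, which replaces the usual calibration of order $n^2$ by one of order $n$. A sequential version depends linearly on the number of visited states and only logarithmically on $n$.

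**Keywords:** Markov chain testing, Unnormalized model, Likelihood ratio, Sample complexity

## 1 Introduction

Markov chain Monte Carlo is the standard tool for sampling from a discrete distribution $q/Z$ whose normalization constant $Z$ is intractable. Its validity rests on the identity $qQ=q$, where $Q$ is the transition kernel of the sampler. A wrong acceptance ratio or an approximate update can destroy this identity. We would therefore like to test it from one run of the sampler.

Several approaches to this problem exist. Classical tests for Markov chains and their stationary distributions are asymptotic, with the chain fixed and the length tending to infinity [1, 2, 3, 4]. Kernel Stein tests avoid $Z$, but their calibration for dependent data assumes mixing [5]. Simulation-based checks restart the sampler from exact draws [6, 7].

A finite-sample theory for a single trajectory was initiated by Daskalakis, Dikkala and Gravin [8]. They measure the difference of two kernels by the spectral radius of their entrywise geometric mean. Cherapanamjeri and Bartlett [9] removed the dependence on hitting times for symmetric chains, and [10, 11] treat wider classes. In these works the null hypothesis is one fully specified kernel.

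The hypothesis $qQ=q$, in contrast, leaves $(n-1)^2$ nuisance parameters, and it contains chains that mix arbitrarily slowly. Sethi et al. [12] give a sequential likelihood ratio test that applies to it and is asymptotically optimal as the level tends to zero. Its calibration pays for all $n(n-1)$ parameters of the kernel, as does learning the kernel. To our knowledge, the optimal trajectory length has remained unknown.

We settle this question up to an absolute constant. Our results are the following.

- **Optimal length.** A likelihood ratio test succeeds with $O(n/\varepsilon)$ transitions for all kernels and starting states (Theorem 1). For every target, $\Omega(n/\varepsilon)$ transitions are necessary (Theorem 2).
- **Calibration without mixing.** At a geometric horizon, the statistic has mean $O(n)$ under every null kernel, with no logarithmic factor. The test also accepts kernels that are only approximately invariant.
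- **Sequential extension.** An anytime-valid version needs a length proportional, up to logarithms, to the number of distinct visited states (Theorem 3).

Section 2 states the problem and two tools. Section 3 defines the test and proves its optimality. Section 4 discusses related methods, Section 5 gives the sequential version, and Section 6 concludes.

## 2 Invariant kernels and empirical transitions

### 2.1 Setup

Let $\mathcal X$ be a set of $n$ states and let $q:\mathcal X\to(0,\infty)$ be an unnormalized target. A kernel is a stochastic matrix $P=(P_{xy})$, with rows $P_x$. The null hypothesis is the compact convex set

$$
\mathcal P_q=\Big\{P:\ \sum_x q_xP_{xy}=q_y\ \text{ for all } y\Big\}.
$$

We observe one trajectory $X_0,X_1,\dots$ of an unknown kernel $Q$. The state $X_0$ is fixed but arbitrary, and restarts are not allowed.

**Example 1.** Metropolis–Hastings kernels for $q$ belong to $\mathcal P_q$. So do their products, such as systematic-scan Gibbs samplers, which need not be reversible.

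**Example 2.** For constant $q$, the set $\mathcal P_q$ consists of the doubly stochastic matrices.

Logarithms are natural, $\mathrm{KL}$ is relative entropy and $H$ is Shannon entropy. For an array $f=(f_{xy})$ we write $Q_xf=\sum_yQ_{xy}f_{xy}$. For $a,b\ge0$ we put

$$
\phi(a,b)=a\log\frac ab-a+b,
$$

with $\phi(0,b)=b$, and $\phi(a,0)=\infty$ for $a>0$. The inequality $\log u\le u-1$ at $u=\sqrt{b/a}$ gives

$$
\phi(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{1}
$$

### 2.2 Distance to the invariant kernels

Without mixing, a distance between stationary distributions cannot be tested. A two-state chain that almost never moves can have any stationary distribution. We therefore use the distance of [8], which is based on work of Kazakos [13].

**Definition 1.** Let $\sqrt{P\circ Q}$ be the matrix with entries $\sqrt{P_{xy}Q_{xy}}$, and let $\rho$ denote spectral radius. Put

$$
\Delta(Q)=\min_{P\in\mathcal P_q}\big\{1-\rho(\sqrt{P\circ Q})\big\},\qquad
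\bar\Delta(Q)=\min_{P\in\mathcal P_q}\max_x \mathrm{KL}(Q_x\|P_x).
$$

The number $\rho(\sqrt{P\circ Q})\in[0,1]$ is the decay rate of the Hellinger affinity of the two trajectory laws under the least favorable start. It equals one exactly when the chains share an identical closed communicating class [8]. In particular, an irreducible $Q$ has $\Delta(Q)=0$ if and only if its stationary distribution is $q/Z$. The quantity $\bar\Delta$ will describe the tolerance of the test.

The problem is to distinguish $Q\in\mathcal P_q$ from $\Delta(Q)\ge\varepsilon$, with both error probabilities at most $1/3$.

### 2.3 Empirical transitions

A *horizon* is a nonnegative integer random variable $\tau$, possibly constant, that is independent of the chain. Put

$$
N_{xy}=\#\{s<\tau:(X_s,X_{s+1})=(x,y)\},\qquad N_x=\sum_yN_{xy},
$$

and let $\hat Q_{xy}=N_{xy}/N_x$ when $N_x>0$.

The counts $N_x$ need not concentrate, so we work on events that fix their orders of magnitude. For $m\in\mathbb Z_{\ge0}^{\mathcal X}$ define

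$$
\mathcal C_m=\{m_x\le N_x\le 2m_x\text{ for all }x\},\qquad V_m=\{x:m_x>0\}.
$$

Sums weighted by $m_x$ are taken over $V_m$.

**Lemma 1.** Let $f\ge0$ be a fixed array with $Q_xf\le1$ for $x\in V_m$. Then

$$
\mathbb E\Big[\mathbf 1_{\mathcal C_m}\exp\Big(\frac12\sum_x m_x\hat Q_x\log f\Big)\Big]\le 2^{|V_m|}.
$$

**Proof.** As in [2], generate the chain from independent variables $Y_{x,i}\sim Q_x$, letting the $i$-th departure from $x$ go to $Y_{x,i}$. The variables

$$
W_x=\sup_{j\ge0}\prod_{i\le j}f_{x,Y_{x,i}}\ge1
$$

are independent. The maximal inequality for nonnegative supermartingales gives $\Pr(W_x\ge s)\le1/s$, so $\mathbb E\sqrt{W_x}\le2$. On $\mathcal C_m$ we have $\exp(m_x\hat Q_x\log f)\le W_x^{m_x/N_x}\le W_x$. Multiplying over $V_m$ proves the claim. ∎

**Definition 2.** The *profile* $M$ is given by $M_x=2^{\lfloor\log_2N_x\rfloor}$ if $N_x\ge1$, and $M_x=0$ otherwise.

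Thus $\{M=m\}\subseteq\mathcal C_m$. At a geometric horizon, the profile carries a bounded amount of information per state, however long the run is.

**Lemma 2.** Suppose $\Pr(\tau=t)=\gamma(1-\gamma)^t$ for $t\ge0$, where $0<\gamma<1$. Then $H(M)\le6n$ for every $Q$.

**Proof.** Fix $x$, and let $\sigma_j\le\infty$ be the time of the $j$-th visit to $x$. By the strong Markov property,

$$
\Pr(N_x\ge j)=\mathbb E(1-\gamma)^{\sigma_j+1}=\Pr(N_x\ge1)\,(1-p)^{j-1}
$$

for some $p\in(0,1]$. Given $N_x\ge1$, the count is therefore geometric with mean $1/p$.

Let $\pi_j=\Pr(M_x=2^j\mid N_x\ge1)$. Each value of the count has conditional probability at most $p$, so $\pi_j\le p2^j$. Markov's inequality gives $\pi_j\le1/(p2^j)$. Hence $\sum_j\sqrt{\pi_j}\le2/(1-2^{-1/2})$. Since $u\log(1/u)\le(2/e)\sqrt u$,

$$
H(M_x)\le\log2+\frac{4}{e(1-2^{-1/2})}<6 .
$$

Subadditivity of entropy finishes the proof. ∎

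## 3 Proposed test and statistical properties

The test is based on the log-likelihood ratio

$$
\Lambda=\Lambda_\tau=\min_{P\in\mathcal P_q}\sum_xN_x\,\mathrm{KL}(\hat Q_x\|P_x). \tag{2}
$$

It is finite, because the kernel whose rows all equal $q/Z$ is feasible. Although the constraint involves all of $\mathcal X$, the value depends only on the visited states.

**Proposition 1.** For $a,v\in[0,\infty)^{\mathcal X}$ put

$$
L(a,v)=\sum_{x,y:N_{xy}>0}N_{xy}\log\frac{a_x+q_xv_y}{N_x}+\sum_x(N_x-a_x-q_xv_x). \tag{3}
$$

Then $\Lambda=\max_{a,v}L(a,v)$. A maximizer vanishes at unvisited states and satisfies $\sum_x(a_x+q_xv_x)=\sum_xN_x$. The same formula holds when the $N_{xy}$ are arbitrary nonnegative weights.

**Proof.** Consider nonnegative matrices satisfying the relaxed constraints

$$
\sum_yP_{xy}\le1,\qquad \sum_xq_xP_{xy}\le q_y .
$$

The deficits $r_x=q_x(1-\sum_yP_{xy})$ and $s_y=q_y-\sum_xq_xP_{xy}$ have a common sum $\sigma$. If $\sigma>0$, adding $r_xs_y/(\sigma q_x)$ to $P_{xy}$ produces a member of $\mathcal P_q$. The objective $\sum N_{xy}\log(\hat Q_{xy}/P_{xy})$ is nonincreasing in each entry. So the relaxation has the same minimum, and in it we may set unobserved entries to zero.

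The relaxed convex program is strictly feasible. Hence strong duality holds and the dual maximum is attained. With multipliers $a_x$ and $v_y$, the Lagrangian is minimized at $P_{xy}=N_{xy}/(a_x+q_xv_y)$, which gives (3).

The variables of unvisited states appear in (3) only with a negative sign. Optimizing over a common scaling of $(a,v)$ gives the stated sum. ∎

**Remark 1.** If $K$ states have been visited, (3) is a concave program in $2K$ variables with at most $\tau$ logarithmic terms. It needs $K$ evaluations of $q$. Its value is unchanged when $q$ is rescaled, so $Z$ is never needed.

**Example 3.** If the trajectory is closed and $N_x$ is proportional to $q_x$ on the visited states, then $\Lambda=0$. This holds however little target mass those states carry.

**Example 4.** If no state is repeated, then $\Lambda=\sum_{s<\tau}\max\{0,\log(q_{X_s}/q_{X_{s+1}})\}$.

### 3.1 Behavior under the null hypothesis

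The null hypothesis imposes $n-1$ independent constraints. Wilks' theorem therefore suggests that $\Lambda$ has order $n$ once every transition has been observed many times. The next lemma gives this order with no such requirement.

**Lemma 3.** If $Q\in\mathcal P_q$, then for every horizon and every $m$,

$$
\mathbb E\big[\mathbf 1_{\mathcal C_m}e^{\Lambda/96}\big]\le e^{8n}.
$$

**Proof.** See Appendix A. ∎

### 3.2 Behavior under the alternative

With $o(n^2)$ transitions, $\hat Q$ can be far from $Q$, so the minimizer in (2) may say little about $Q$. We instead average the minimizer over trajectories. The average remains in $\mathcal P_q$ by convexity, and we show that it is close to $Q$. We first need an elementary inequality.

**Lemma 4.** If $a,b\ge0$ and $0\le c\le2a$, then

$$
\phi(c,b)\le30\big\{\phi(a,b)+(\sqrt a-\sqrt c)^2\big\}.
$$

**Proof.** The case $b=0$ is immediate. If $c\le8b$, then

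$$
\phi(c,b)\le(c-b)^2/b\le15(\sqrt c-\sqrt b)^2,
$$

and the claim follows from (1) and $(u+w)^2\le2u^2+2w^2$.

If $c>8b$, then $a>4b$. In this case $\phi(c,b)\le2a\log(2a/b)\le3a\log(a/b)$, whereas

$$
\phi(a,b)\ge(1-1/\log4)\,a\log(a/b)\ge\tfrac14a\log(a/b).\qquad∎
$$

**Lemma 5.** Let $Q$ be any kernel. Let $\mathcal E\subseteq\mathcal C_m$ be an event of positive probability determined by $(\tau,X_0,\dots,X_\tau)$. Then, with $C_0=5000$,

$$
\Delta(Q)\,\mathbb E[\tau\mid\mathcal E]\le C_0\Big(\mathbb E[\Lambda\mid\mathcal E]+|V_m|+\log\frac1{\Pr(\mathcal E)}\Big).
$$

**Proof.** Write $\tilde{\mathbb E}$ for expectation given $\mathcal E$, which is an average over finitely many trajectories. Put

$$
k=|V_m|,\qquad h=\log\frac1{\Pr(\mathcal E)},\qquad B=\tilde{\mathbb E}\Lambda+k+h .
$$

Choose a minimizer $\hat P$ of (2) for each trajectory, and let $\bar P=\tilde{\mathbb E}\hat P\in\mathcal P_q$. Define the mean flow $F_{xy}=\tilde{\mathbb E}N_{xy}$, with $F_x=\sum_yF_{xy}$. For $x\in V_m$ define

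$$
R_{xy}=F_{xy}/F_x,\qquad S_{xy}=\tilde{\mathbb E}\hat Q_{xy}.
$$

Because $\mathcal E\subseteq\mathcal C_m$, we have $m_x\le F_x\le2m_x$ and $R_{xy}\le2S_{xy}$.

*Step 1: $R$ and $S$ are close to $Q$.* Set $R_x=Q_x$ outside $V_m$. The likelihood ratio

$$
W=\prod_{s<\tau}\frac{R_{X_sX_{s+1}}}{Q_{X_sX_{s+1}}}
$$

has mean at most one, so $\tilde{\mathbb E}W\le e^h$. By Jensen's inequality,

$$
\sum_xF_x\,\mathrm{KL}(R_x\|Q_x)=\tilde{\mathbb E}\log W\le h. \tag{4}
$$

Next, $S_{xy}=0$ whenever $Q_{xy}=0$. Apply Lemma 1 to $f=S/Q$, with $0/0=0$, and use Jensen's inequality in the same way. This gives

$$
\sum_xm_x\,\mathrm{KL}(S_x\|Q_x)\le2h+2k. \tag{5}
$$

*Step 2: $R$ is close to $\bar P$.* Joint convexity of relative entropy and $m_x\le N_x$ give

$$
\sum_xm_x\,\mathrm{KL}(S_x\|\bar P_x)\le\tilde{\mathbb E}\Lambda. \tag{6}
$$

Since $R\le2S$, Lemma 4 and (1) give

$$
\mathrm{KL}(R_x\|\bar P_x)\le30\big\{\mathrm{KL}(S_x\|\bar P_x)+2\,\mathrm{KL}(R_x\|Q_x)+2\,\mathrm{KL}(S_x\|Q_x)\big\}.
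$$

Multiply by $F_x\le2m_x$ and sum. By (4)–(6),

$$
\sum_xF_x\,\mathrm{KL}(R_x\|\bar P_x)\le300B. \tag{7}
$$

*Step 3: closing the flow.* Erasing loops decomposes each trajectory into cycles and one self-avoiding path. The edges of this path leave distinct states of $V_m$, so there are at most $k$ of them. Let $G_{xy}$ be the conditional mean of the edge counts of the cycles. Then

$$
G_x:=\sum_yG_{xy}=\sum_yG_{yx},\qquad 0\le G\le F,\qquad\sum_{x,y}(F_{xy}-G_{xy})\le k .
$$

For any kernel $U$,

$$
\begin{aligned}
\sum_{x,y}G_{xy}\log\frac{G_{xy}}{G_xU_{xy}}
&=\sum_{x,y}\phi(G_{xy},F_xU_{xy})-\sum_x\phi(G_x,F_x)\\
&\le30\Big\{\sum_xF_x\,\mathrm{KL}(R_x\|U_x)+k\Big\}.
\end{aligned}
$$

The inequality uses Lemma 4 and $(\sqrt{F_{xy}}-\sqrt{G_{xy}})^2\le F_{xy}-G_{xy}$.

Take $U=Q$ and $U=\bar P$, and average the two bounds. With $A=\sqrt{\bar P\circ Q}$, (4) and (7) give

$$
I:=\sum_{x,y}G_{xy}\log\frac{G_{xy}}{G_xA_{xy}}\le4530B. \tag{8}
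$$

*Step 4: the spectral radius.* For $r>\rho(A)$, the vector $u=\sum_{j\ge0}(A/r)^j\mathbf 1$ is positive and satisfies $Au\le ru$. The flow $G$ is balanced at every state, so $\sum G_{xy}\log(u_x/u_y)=0$. The log-sum inequality then gives

$$
I=\sum_{x,y}G_{xy}\log\frac{G_{xy}u_x}{G_xA_{xy}u_y}
\ge\sum_{x:G_x>0}G_x\log\frac{u_x}{(Au)_x}\ge(1-r)\sum_xG_x .
$$

Let $r\downarrow\rho(A)$. We have $1-\rho(A)\ge\Delta(Q)$ and $\sum_xG_x\ge\tilde{\mathbb E}\tau-k$. Since $\Delta(Q)\le1$, (8) yields $\Delta(Q)\tilde{\mathbb E}\tau\le4530B+k\le C_0B$. ∎

### 3.3 Optimal trajectory length

Let $C=144\cdot4328\,C_0$, $T_0=Cn/\varepsilon$ and $T=\lceil12T_0\rceil$. The test draws a geometric horizon $\tau$ with $\gamma=1/(T_0+1)$, so that $\mathbb E\tau=T_0$. It rejects if and only if

$$
\tau\le T\quad\text{and}\quad\Lambda_\tau>4320\,n. \tag{9}
$$

It reads at most $T=O(n/\varepsilon)$ transitions. We have not optimized the constants.

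**Theorem 1.** For every target $q$, every $\varepsilon\in(0,1]$ and every starting state, the test (9) has the following properties.

1. If $\bar\Delta(Q)\le\varepsilon/C$, and in particular if $Q\in\mathcal P_q$, it accepts with probability at least $2/3$.
2. If $\Delta(Q)\ge\varepsilon$, it rejects with probability at least $2/3$.

**Proof.** For part 1, let $P\in\mathcal P_q$ attain $\bar\Delta(Q)$. Put $\pi(m)=\Pr_Q(M=m)$ and

$$
\Psi=\Lambda/96-8n+\log\pi(M).
$$

Lemma 3, applied to the chain $P$, gives $\mathbb E_Pe^\Psi\le\sum_m\pi(m)=1$. By the chain rule, the relative entropy of the law of $(\tau,X_0,\dots,X_\tau)$ under $Q$ with respect to its law under $P$ is at most $T_0\bar\Delta(Q)\le n$. The variational inequality for relative entropy therefore gives $\mathbb E_Q\Psi\le n$. By Lemma 2,

$$
\mathbb E_Q\Lambda\le96\,(8n+H(M)+n)\le1440\,n .
$$

Markov's inequality proves part 1.

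For part 2, let $\mathcal A=\{\Lambda_\tau\le4320n\}$. Apply Lemma 5 to each event $\mathcal A\cap\{M=m\}$ of positive probability, multiply by that probability, and sum over $m$. The logarithmic terms add up to at most $H(M,\mathbf 1_{\mathcal A})\le7n$. Thus

$$
\varepsilon\,\mathbb E[\tau\mathbf 1_{\mathcal A}]\le C_0(4320n+n+7n),
$$

which says that $\mathbb E[\tau\mathbf 1_{\mathcal A}]\le T_0/144$. The acceptance probability is at most

$$
\Pr(\tau>T)+\Pr(\tau<T_0/12)+\Pr(\mathcal A,\ \tau\ge T_0/12)
\le\frac1{12}+\frac{T_0/12+1}{T_0+1}+\frac1{12}.
$$

This is at most $1/3$ because $T_0\ge10$. ∎

The bound cannot be improved for any target.

**Theorem 2.** Let $n\ge3$, $0<\varepsilon\le1/20$, and let $q$ be any positive target. Every test with both error probabilities at most $1/3$ needs $T\ge(n-2)/(9\varepsilon)$ transitions. This remains true if the chain is promised to be irreducible and aperiodic.

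**Proof.** Label the states so that $q_1\le\dots\le q_n$, and put $q_0=0$ and $p=3\varepsilon$. Define

$$
P_{ii}=1-p,\quad P_{i,i+1}=p\quad(i<n),\qquad
P_{nj}=p\,\frac{q_j-q_{j-1}}{q_n}+(1-p)\mathbf 1\{j=n\}.
$$

The flow into $j$ is $(1-p)q_j+pq_{j-1}+p(q_j-q_{j-1})=q_j$. So $P\in\mathcal P_q$, and $P$ is irreducible and aperiodic.

Write $a=n-1$ and $b=n$. Let $Q^0$ agree with $P$ in rows $1,\dots,n-2$, and set $Q^0_{aa}=Q^0_{ab}=1/2$ and $Q^0_{ba}=1$. For any $U\in\mathcal P_q$, the matrix $\sqrt{U\circ Q^0}$ is block triangular. Its first $n-2$ diagonal blocks are scalars, each at most $\sqrt{1-p}\le1-3\varepsilon/2$.

For the last block, put $U_{aa}=s^2$. Then $U_{ab}\le1-s^2$. Invariance gives $q_aU_{aa}+q_bU_{ba}\le q_a$, so also $U_{ba}\le1-s^2$. The spectral radius $r\le1$ of this block satisfies

$$
r^2=\frac{rs+\sqrt{U_{ab}U_{ba}}}{\sqrt2}\le\frac{s+1-s^2}{\sqrt2}\le\frac{5}{4\sqrt2}<0.95^2 .
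$$

Hence $\Delta(Q^0)>\varepsilon$.

The function $\Delta$ is continuous, since it is a minimum of a jointly continuous function over a compact set. So for small $\eta>0$, the kernel $Q=(1-\eta)Q^0+\eta P$ has $\Delta(Q)>\varepsilon$. It is irreducible and aperiodic.

Started at state $1$, the chains $P$ and $Q$ can be coupled to agree until they have moved $n-2$ times. Their $T$-step laws are therefore within total variation distance $pT/(n-2)$. A successful test requires this distance to be at least $1/3$. ∎

A stationary start does not remove the linear cost.

**Proposition 2.** Let $q$ be constant, $n\ge100$ and $0<\varepsilon\le1/64000$. Then $\Omega(n/\varepsilon)$ transitions are necessary even if the chain is irreducible, aperiodic and started from its own stationary distribution.

**Proof.** See Appendix B. ∎

## 4 Related works

### 4.1 Relation with identity testing of Markov chains

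For a known symmetric reference kernel and a symmetric unknown kernel, [8] proves the lower bound $\Omega(n/\varepsilon)$. Its upper bound is $\tilde O(n/\varepsilon)$ plus a hitting-time term. The bound of [9] is $\tilde O(n/\varepsilon^4)$, with no hitting time. Both reduce the problem to identity testing of independent samples, and [9] first partitions the state space using the reference kernel.

Our problem has no reference kernel, so these reductions are not available. Lemmas 1 and 2 take the place of the partition.

### 4.2 Relation with likelihood ratio tests

The statistic (2) is classical [1, 2] and is also the basis of [12]. The direct way to calibrate it is to substitute the true kernel for $P$. The resulting upper bound has $n(n-1)$ degrees of freedom. Lemma 3 shows that the minimization removes all but $O(n)$ of them, even when most transitions have never been observed.

The dual (3) is of empirical likelihood type [14, 15]. For independent data, Agrawal, Koolen and Juneja [16] control such duals by supermartingales, at a cost logarithmic in the sample size for each constraint. Section 5 follows this principle.

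Several other tools have earlier sources. The volume comparison in Appendix A adapts the shrinking argument of Blum and Kalai for universal portfolios [17]. Inequality (4) is Csiszár's conditioning argument [18, 19]. Step 4 of Lemma 5 is one direction of the variational formula for the principal eigenvalue [20]. Paying for a data-dependent choice by its entropy, as we do for the profile, appears in [21].

### 4.3 Relation with inference for unnormalized models

For independent data, Takenouchi and Kanamori [22] estimate unnormalized discrete models by comparing them with empirical frequencies on the observed states. Proposition 1 has the same localization property. For a chain that has not mixed, however, the frequencies can be far from proportional to $q$ even on the observed states. The statistic (2) accounts for this by using the observed transitions.

## 5 Extension for sequential testing

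When $\mathcal X$ is very large, the threshold should depend on the number $K_t$ of distinct states among $X_0,\dots,X_t$. For $\delta\in(0,1)$ define

$$
\beta(t,K)=\log\frac{t(t+1)}\delta+K\log\frac{e^9nt^2}{K^3}.
$$

The sequential test rejects at the first $t\ge1$ with $\Lambda_t>\beta(t,K_t)$. It is deterministic and does not need $\varepsilon$.

**Theorem 3.** For every target and starting state, the following hold.

1. If $Q\in\mathcal P_q$, the sequential test ever rejects with probability at most $\delta$.
2. For every $Q$, with probability at least $1-\delta$,

$$
\Lambda_t\ge\frac{t\,\Delta(Q)}{C_0}-\beta(t,K_t)\qquad\text{for all }t\ge1 .
$$

**Proof.** Fix $t\ge1$ and $1\le K\le\min(n,t+1)$. Let $\mathcal G$ be the set of pairs of nonnegative integer vectors that are supported on a common set of $K$ states and have total sum at most $t+2K$. Since $K\le2t$,

$$
|\mathcal G|\le\binom nK\binom{t+4K}{2K}\le\Big(\frac{en}K\Big)^K\Big(\frac{9et}{2K}\Big)^{2K}.
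$$

Therefore

$$
|\mathcal G|\,e^{2K-\beta(t,K)}\le\frac{\delta\,2^{-K}}{t(t+1)}. \tag{10}
$$

The right side sums to at most $\delta$ over $t$ and $K$.

For part 1, fix $(a,v)$ and put $\ell_x=\sum_yQ_{xy}(a_x+q_xv_y)$. Invariance gives $\sum_x\ell_x=\sum_x(a_x+q_xv_x)$. Hence

$$
e^{L(a,v)}=e^{-\sum_x\phi(N_x,\ell_x)}\prod_{s<t}\frac{a_{X_s}+q_{X_s}v_{X_{s+1}}}{\ell_{X_s}},
$$

where $0/0=0$. Each factor of the product has conditional mean at most one, so $\mathbb Ee^{L(a,v)}\le1$.

On $\{K_t=K\}$, take a maximizer from Proposition 1 and round every $a_x$ and $q_xv_x$ up to an integer. The rounded pair lies in $\mathcal G$, and $L$ decreases by at most $2K$. By Markov's inequality and a union bound, $\Pr(K_t=K,\ \Lambda_t>\beta(t,K))$ is at most the left side of (10).

For part 2, consider the event

$$
\mathcal E=\big\{K_t=K,\ (N_x)_x=m,\ \Lambda_t<t\Delta(Q)/C_0-\beta(t,K)\big\}.
$$

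If it has positive probability, then $|V_m|\le K$, and Lemma 5 gives $\Pr(\mathcal E)\le e^{K-\beta(t,K)}$. There are at most $|\mathcal G|$ possible vectors $m$, so (10) applies again. ∎

**Remark 2.** Suppose $\Delta(Q)\ge\varepsilon$, and fix $K\le n$. Outside an event of probability $\delta$, the test has rejected as soon as $\varepsilon t>2C_0\beta(t,K_t)$. So by time

$$
O\Big(\frac{K\log\big(en/(K\varepsilon)\big)+\log(1/\delta)}{\varepsilon}\Big),
$$

either it has rejected or the chain has visited more than $K$ states. On $\{+1,-1\}^d$ this bound is linear in $d$.

**Remark 3.** For a family $q_\theta$ of unnormalized models, let $\Lambda_t(\theta)$ be the statistic with target $q_\theta$. By part 1, the sets $\{\theta:\Lambda_t(\theta)\le\beta(t,K_t)\}$ form a confidence sequence. It is valid under every sampler that preserves the true model.

## 6 Conclusions

Testing whether an unknown Markov chain preserves a given unnormalized target takes $\Theta(n/\varepsilon)$ transitions, for every positive target and without a mixing assumption. A likelihood ratio computed on the visited states attains this length.

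Our constants are large, and a practical calibration would need sharper ones. The lower bounds use non-reversible chains. We leave open whether a promise of reversibility allows a length sublinear in $n$ for particular targets, such as the uniform one.

## Appendix A: Proof of Lemma 3

If $V_m$ is empty, then $\Lambda=0$ on $\mathcal C_m$. Assume that it is nonempty.

*Step 1: reduction to a fixed convex set.* Consider arrays indexed by $\{(x,y):x\in V_m,\ Q_{xy}>0\}$. Almost surely on $\mathcal C_m$, this index set contains all observed transitions. Define

$$
\mathcal F_0=\Big\{f:\ f_{xy}=\frac{a_x+q_xv_y}{m_x},\ a,v\ge0\Big\},\qquad
J(f)=\sum_xm_x\big\{\hat Q_x\log f-Q_x(f-1)\big\}.
$$

The set $\mathcal F_0$ is a finitely generated cone, hence closed. It has dimension at most $2n$ and contains the constant array $1$.

On $\mathcal C_m$,

$$
\Lambda\le2\min_{P\in\mathcal P_q}\sum_xm_x\,\mathrm{KL}(\hat Q_x\|P_x).
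$$

Apply Proposition 1 with the weights $m_x\hat Q_{xy}$. Since $Q\in\mathcal P_q$,

$$
\sum_{x\in\mathcal X}(a_x+q_xv_x)=\sum_{x,y\in\mathcal X}Q_{xy}(a_x+q_xv_y)\ge\sum_xm_xQ_xf .
$$

It follows that $\Lambda\le2\sup_{\mathcal F_0}J$.

Let $\mathcal F=(1+\mathcal F_0)/2$. This is a closed convex set that contains $1$, and all its members satisfy $f\ge1/2$. Because $J$ is concave and $J(1)=0$,

$$
\Lambda\le4J^*,\qquad J^*=\max_{f\in\mathcal F}J(f). \tag{11}
$$

The maximum is attained at some $f^*$, since $J$ is continuous on $\mathcal F$ and tends to $-\infty$ at infinity.

*Step 2: two exponential moments.* Define the deterministic convex function

$$
D(f)=\sum_xm_xQ_x(f-1-\log f)\ge0 .
$$

Then $D(1)=0$ and $J(f)+D(f)=\sum_xm_x(\hat Q_x-Q_x)\log f$.

The function $\kappa(u)=(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}ds$ is increasing, and $\kappa(\log2)\le2\kappa(-\log2)$. Treating $u\ge0$ and $u<0$ separately, we get

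$$
e^{\lambda u}-1-\lambda u\le2\lambda^2(e^u-1-u)\qquad(u\ge-\log2,\ |\lambda|\le1).
$$

For $f\in\mathcal F$ this implies

$$
\log Q_xf^\lambda\le Q_xf^\lambda-1\le\lambda Q_x\log f+2\lambda^2Q_x(f-1-\log f).
$$

Lemma 1, applied to the array $f_{xy}^\lambda/Q_xf^\lambda$, now gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal C_m}\exp\Big(\frac\lambda2\big(J(f)+D(f)\big)-\lambda^2D(f)\Big)\Big]\le2^n .
$$

Taking $\lambda=\pm1/4$, we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal C_m}e^{J(f)/8}\big]\le2^ne^{-D(f)/16},\qquad
\mathbb E\big[\mathbf 1_{\mathcal C_m}e^{-J(f)/8}\big]\le2^ne^{3D(f)/16}. \tag{12}
$$

*Step 3: integration.* Let $r\le2n$ be the affine dimension of $\mathcal F$, and let $\mathcal B=\{f\in\mathcal F:D(f)\le n\}$. This set is bounded and contains a neighborhood of $1$ in $\mathcal F$. We may therefore normalize Lebesgue measure on the affine hull of $\mathcal F$ so that $\mathrm{vol}(\mathcal B)=1$.

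If $f\in\mathcal F$, $D(f)\le s$ and $s\ge n$, convexity gives $1+(n/s)(f-1)\in\mathcal B$. Hence $\mathrm{vol}\{f\in\mathcal F:D(f)\le s\}\le(1+s/n)^{2n}$ for all $s\ge0$. Using $1+16s/n\le64e^{s/(4n)}$,

$$
\int_{\mathcal F}e^{-D/16}\le\int_0^\infty e^{-s}(1+16s/n)^{2n}\,ds\le2\cdot64^{2n}.
$$

Put $I_+=\int_{\mathcal F}e^{J/8}$ and $I_-=\int_{\mathcal B}e^{-J/8}$. By (12) and Tonelli's theorem,

$$
\mathbb E[\mathbf 1_{\mathcal C_m}I_+]\le2^{14n},\qquad
\mathbb E[\mathbf 1_{\mathcal C_m}I_-]\le2^ne^{3n/16}. \tag{13}
$$

*Step 4: from the integrals to the maximum.* The set $(f^*+\mathcal B)/2$ lies in $\mathcal F$. Concavity of $J$ and a change of variables give

$$
I_+\ge2^{-r}e^{J^*/16}\int_{\mathcal B}e^{J/16}\ge2^{-r}e^{J^*/16}I_-^{-1/2}.
$$

The second inequality is Jensen's, for the function $y\mapsto y^{-1/2}$. Thus

$$
e^{J^*/24}\le2^{4n/3}I_+^{2/3}I_-^{1/3}.
$$

By (11), Hölder's inequality and (13),

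$$
\mathbb E\big[\mathbf 1_{\mathcal C_m}e^{\Lambda/96}\big]\le2^{4n/3}\,2^{28n/3}\,2^{n/3}e^{n/16}=2^{11n}e^{n/16}\le e^{8n}.\qquad∎
$$

## Appendix B: Proof of Proposition 2

Arrange the states $1,\dots,n$ on a directed cycle. Put $p=8000\varepsilon\le1/8$ and $\ell=\lfloor n/100\rfloor\ge n/200$.

The null chain $P$ advances with probability $p$ and otherwise stays, so it is doubly stochastic. The chain $Q$ advances from $i$ with probability $p_i$ and otherwise stays. Here $p_i=4p$ at the *fast* states $1,3,\dots,2\ell-1$, and $p_i=p$ elsewhere. Both chains are irreducible and aperiodic.

*Distance.* Let $U$ be doubly stochastic and $A=\sqrt{U\circ Q}$. Put $f_i=U_{i,i+1}$ and $g_i=\max(f_{i-1},f_i)$. The row and column constraints give $U_{ii}\le1-g_i$, so $A_{ii}\le1-(p_i+g_i)/2$.

Suppose that $\rho(A)>1-\varepsilon=1-\eta p/2$, where $\eta=1/4000$. Then

$$
\rho(A)-A_{ii}\ge(1-\eta)(p_i+g_i)/2 .
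$$

Since $\rho(A)$ is an eigenvalue of $A$, we have $\prod_i(\rho(A)-A_{ii})=\prod_i\sqrt{p_if_i}$. Therefore

$$
(1-\eta)^n\le\prod_i\frac{2\sqrt{p_if_i}}{p_i+g_i}.
$$

Every factor on the right is at most one. Let $i$ be fast. If $f_i\le2p$, factor $i$ is at most $2\sqrt2/3$. Otherwise $g_{i+1}>2p$, and factor $i+1$ is at most $2\sqrt2/3$. These $\ell$ pairs are disjoint, so $1-\eta\le(2\sqrt2/3)^{1/200}<1-1/3500$. This is a contradiction. Hence $\Delta(Q)\ge\varepsilon$.

*Coupling.* The stationary distribution of $Q$ is proportional to $1/p_i$, so it gives mass at least $1/n$ to each state that is not fast. With probability at least $0.87$, the two stationary chains can therefore be started at a common state in $\{2\ell+1,\dots,\lfloor0.9n\rfloor\}$. They can then be coupled to agree until they have advanced more than $n/10$ times.

Their $T$-step laws are thus within total variation distance $0.13+10pT/n$. A successful test requires this to be at least $1/3$, which forces $T\ge n/(50p)$. ∎
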